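\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.35in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[skip=4pt plus 1pt]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Pbar}{\overline{P_\beta}}

\title{Torpid and rapid mixing on a weakly interacting Ising star:\\ a short elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi proved that the lazy Metropolis chain $P_\beta$ for an Ising star with $d$ spins and weak signed couplings between the leaves mixes exponentially slowly, whereas $GP_\beta G$ and $(P_\beta+G)/2$ mix in $\mathcal O(d^2(1+\beta))$ steps. Here $G$ reverses all spins with probability $1/2$. We give a short, self-contained proof of the full theorem. Conditioning on one leaf at a time gives the slow-mixing bound, a one-step Lipschitz estimate bounds the gap of the projection chain, and splitting functions into even and odd parts diagonalises both averaged kernels. The proof needs no interpolation of partition functions, no quoted Poincar\'e inequality and no Markov chain decomposition theorem. It also identifies the two averaged gaps exactly in terms of the projected gap, which improves the constants in the mixing-time upper bounds by a factor of four.
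\end{abstract}

\section{Introduction and main results}\label{sec:intro}

We reprove the theorem of Choi \cite[Theorem 1.1]{Choi} that, on a weakly perturbed Ising star, random global spin reversals bring the mixing time of Metropolis dynamics down from exponential to polynomial. Beyond the conditional law of a single spin, our argument uses only the spectral theorem for symmetric matrices and the variational formula for the gap.

Chains that move along the orbits of a symmetry group are studied in \cite{Niepert,ChoiWang,ChoiLimWang,LimChoi,BCR}, and Ding, Lubetzky and Peres \cite{DLP} analyse the Curie--Weiss model modulo spin reversal. For the star, the only earlier proof we know is that of \cite{Choi}. It rests on an interpolation in the external field, on Wu's Poincar\'e inequality under Dobrushin's condition \cite{Wu}, and on the decomposition theorem of Martin and Randall \cite{MartinRandall}. We replace each of these by a few lines of direct computation.

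Fix $d\ge3$ and $0\le\beta<\infty$, and put $n=d-1$. A configuration $x\in\X=\{-1,+1\}^d$ consists of a centre spin $x_0$ and leaf spins $x_1,\ldots,x_n$. The leaves are coupled by a real symmetric $n\times n$ matrix $K$ with zero diagonal and
\begin{equation}\label{eq:kappa}
 \kappa:=\max_{1\le i\le n}\sum_{j\ne i}|K_{ij}|\le\frac12 .
\end{equation}
The Gibbs measure is
\[
 \pi_\beta(x)\propto e^{-\beta H(x)},\qquad
 H(x)=-x_0\sum_{i=1}^n x_i-\sum_{1\le i<j\le n}K_{ij}x_ix_j .
\]
A superscript $(i)$ denotes the flip of coordinate $i$. The lazy Metropolis chain has
\[
 P_\beta(x,x^{(i)})=\frac1{2d}\min\Bigl\{1,\frac{\pi_\beta(x^{(i)})}{\pi_\beta(x)}\Bigr\},\qquad 0\le i\le n,
\]
and otherwise stays at $x$. It is irreducible and $\pi_\beta$-reversible, and its spectrum lies in $[0,1]$ because $P_\beta(x,x)\ge1/2$. The averaging kernel $G$ acts by
\[
 Gf(x)=\tfrac12\bigl(f(x)+f(-x)\bigr).
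\]
We write $\Pbar$ for the projection of $P_\beta$ onto the pairs $\{x,-x\}$; see \eqref{eq:projection}.

If $T$ is reversible with respect to $\mu$, then $\gap(T)=1-\lambda_2(T)$, where $1=\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues with multiplicity. The mixing time $\tmix(T,\varepsilon)$ is the least integer $t\ge0$ such that $\|T^t(x,\cdot)-\mu\|_{\tv}\le\varepsilon$ for all $x$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:kappa}, and let $\beta\ge0$ and $0<\varepsilon<1/2$.
\begin{enumerate}
\item For the Metropolis chain,
\begin{align}
 \gap(P_\beta)&\le\frac1{d\cosh^{d-1}(\beta(1-\kappa))},\label{eq:slowgap}\\
 \tmix(P_\beta,\varepsilon)&\ge\bigl[d\cosh^{d-1}(\beta(1-\kappa))-1\bigr]\log\frac1{2\varepsilon}.\label{eq:slowmix}
\end{align}
\item For the averaged chains,
\begin{align*}
 \gap(GP_\beta G)&=\gap(\Pbar)\ge\frac{1-\kappa}{2d}\ge\frac1{4d},\\
 \gap(\tfrac12(P_\beta+G))&=\frac12\gap(\Pbar)\ge\frac{1-\kappa}{4d}\ge\frac1{8d}.
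\end{align*}
\item With $\Lambda=\log\frac1{2\varepsilon}+\frac12\bigl(d\log2+\beta(2+\kappa)(d-1)\bigr)$,
\[
 \tmix(GP_\beta G,\varepsilon)\le\Bigl\lceil\frac{2d\Lambda}{1-\kappa}\Bigr\rceil,\qquad
 \tmix(\tfrac12(P_\beta+G),\varepsilon)\le\Bigl\lceil\frac{4d\Lambda}{1-\kappa}\Bigr\rceil .
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1.1]{Choi}. Part 1 and the lower bound on $\gap(\Pbar)$ are the same as there. In part 2, Choi bounds the averaged gaps below by $\frac14\gap(\Pbar)$ and $\frac18\gap(\Pbar)$, and in part 3 he has $8d$ and $16d$ in place of $2d$ and $4d$.

For $\beta\ge1$, Jensen's inequality gives $\cosh(\beta(1-\kappa))\ge\cosh(\beta/2)\ge\cosh^\beta(1/2)$. We therefore recover the separation
\[
 \tmix(P_\beta,1/4)\ge(d-1)(\log2)\,e^{c_*\beta(d-1)},\qquad c_*=\log\cosh(1/2),
\]
while both averaged chains have $\tmix(\cdot,1/4)=\mathcal O(d^2(1+\beta))$, uniformly in $K$.

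The two halves of the theorem have a common source: measured relative to the centre, every leaf feels a field of at least $1-\kappa$, whatever the other leaves do. Each leaf then reduces our bound on the probability of flipping the centre by a factor $\cosh(\beta(1-\kappa))$, so $P_\beta$ has a slowly decaying odd function. The same field keeps the leaves weakly dependent at every temperature, so all even functions relax quickly. The kernel $G$ annihilates the odd functions and fixes the even ones.

From \cite{Choi} we keep the relative spins, the centre spin as test function, the comparison with the heat-bath chain and, in slightly different form, the influence bound \eqref{eq:influence}. The substitutes for the three tools above are applications of known ideas. The conditioning in Proposition~\ref{prop:slow} is the usual way of bounding an exponential moment, as in \cite{Azuma}. The estimate in Lemma~\ref{lem:Q} is the ``dusting'' step from the proof of Dobrushin's uniqueness theorem (see \cite{RFS}), and applying it to an eigenfunction is an argument of M.-F.~Chen (see \cite[Theorem 13.1]{LPW}). The description of the spectrum of $GPG$ through invariant functions appears in \cite[Section 6]{ChoiLimWang} and \cite[Lemma 2.6]{BCR}; Lemma~\ref{lem:parity} reads off the additive kernel from the same eigenbasis.

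Section~\ref{sec:proofs} contains the whole proof. It treats in turn the original, projected and averaged gaps, and ends with the mixing times.

\section{Proof of the main result}\label{sec:proofs}

\subsection{Relative spins and the projection chain}

Label the pairs $\{x,-x\}$ by $z\in\{-1,+1\}^n$, setting $O_z=\{(+1,z),(-1,-z)\}$. The projected measure and the projection chain \cite{JSTV} are
\begin{equation}\label{eq:projection}
 \nu(z)=\pi_\beta(O_z),\qquad
 \Pbar(z,w)=\frac1{\nu(z)}\sum_{x\in O_z}\sum_{y\in O_w}\pi_\beta(x)P_\beta(x,y),
\end{equation}
so $\Pbar$ is $\nu$-reversible. Since $H(-x)=H(x)$, we have $\nu(z)=2\pi_\beta(+1,z)$ and $P_\beta(-x,-y)=P_\beta(x,y)$. Hence
\begin{equation}\label{eq:lump}
 \Pbar(z,w)=P_\beta(x,O_w)\qquad\text{for both }x\in O_z .
\end{equation}

Let $Z$ have law $\nu(z)\propto\exp\bigl(\beta\sum_iz_i+\beta\sum_{i<j}K_{ij}z_iz_j\bigr)$, and let $Z_{-i}$ denote its coordinates other than $i$. For $s=\pm1$,
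\begin{equation}\label{eq:conditional}
 \nu(Z_i=s\mid Z_{-i}=z_{-i})=\frac{e^{\beta h_i(z)s}}{2\cosh(\beta h_i(z))},\qquad
 h_i(z):=1+\sum_{j\ne i}K_{ij}z_j\ge1-\kappa\ge\frac12 .
\end{equation}

We shall also use the variational formula for a $\mu$-reversible kernel $T$:
\begin{equation}\label{eq:variational}
 \gap(T)=\min_{f\text{ nonconstant}}\frac{\sum_{x,y}\mu(x)T(x,y)(f(x)-f(y))^2}{2\Var_\mu(f)} .
\end{equation}

\subsection{The original spectral gap, by conditioning}

\begin{prop}\label{prop:slow}
Inequality \eqref{eq:slowgap} holds.
\end{prop}

\begin{proof}
Put $\theta=\beta(1-\kappa)$ and $S_k=Z_1+\cdots+Z_k$, with $S_0=0$. The function $f(x)=x_0$ has variance $1$ and changes only when the centre flips. For $x\in O_z$ this flip changes $H$ by $2\sum_iz_i$. So \eqref{eq:variational} gives
\[
 \gap(P_\beta)\le\frac1d\,\E\min\{1,e^{-2\beta S_n}\}\le\frac1d\,\E e^{-\theta S_n},
\]
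where the second step uses $0\le\theta\le2\beta$. By \eqref{eq:conditional},
\[
 \E\bigl[e^{-\theta Z_k}\mid Z_{-k}\bigr]
 =\frac{\cosh(\beta h_k(Z)-\theta)}{\cosh(\beta h_k(Z))}\le\frac1{\cosh\theta},
\]
because $\beta h_k\ge\theta$ and $\cosh(a+\theta)\ge\cosh a\cosh\theta$ for $a\ge0$. As $S_{k-1}$ is a function of $Z_{-k}$, it follows that $\E e^{-\theta S_k}\le\E e^{-\theta S_{k-1}}/\cosh\theta$ for $1\le k\le n$. Thus $\E e^{-\theta S_n}\le(\cosh\theta)^{-n}$.
\end{proof}

\subsection{The projected spectral gap, by contraction}

Let $z^{i+}$ and $z^{i-}$ be $z$ with coordinate $i$ set to $+1$ and $-1$. By \eqref{eq:conditional}, the heat-bath update of coordinate $i$ under $\nu$ is
\[
 B_ig(z)=p_i(z)\,g(z^{i+})+(1-p_i(z))\,g(z^{i-}),\qquad
 p_i(z)=\frac{1+\tanh(\beta h_i(z))}2 .
\]
The kernel $Q=\frac1n\sum_{i=1}^nB_i$ is $\nu$-reversible.

\begin{lemma}\label{lem:Q}
We have $\gap(Q)\ge(1-\kappa)/n$.
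\end{lemma}

\begin{proof}
For $u\ge1/2$, the derivative of $u\mapsto\frac12\tanh(\beta u)$ is
\[
 \frac{\beta}{1+\cosh(2\beta u)}\le\frac{\beta}{2+\beta^2/2}\le\frac12 .
\]
Flipping $z_j$ moves $h_i$ by $2|K_{ij}|$ within $[1/2,\infty)$, so
\begin{equation}\label{eq:influence}
 |p_i(z)-p_i(z^{(j)})|\le|K_{ij}| .
\end{equation}
Let $\delta(g)=\max_{z,j}|g(z)-g(z^{(j)})|$, and fix $z$ and $w=z^{(j)}$. Then $B_jg(z)=B_jg(w)$, while for $i\ne j$,
\begin{align*}
 B_ig(z)-B_ig(w)
 ={}&p_i(z)\bigl[g(z^{i+})-g(w^{i+})\bigr]+(1-p_i(z))\bigl[g(z^{i-})-g(w^{i-})\bigr]\\
 &+(p_i(z)-p_i(w))\bigl[g(w^{i+})-g(w^{i-})\bigr].
\end{align*}
Each square bracket is at most $\delta(g)$ in absolute value, so the whole expression is at most $(1+|K_{ij}|)\,\delta(g)$ in absolute value. Summing over $i\ne j$ and using \eqref{eq:kappa} and the symmetry of $K$, we obtain
\[
 \delta(Qg)\le\frac{n-1+\kappa}{n}\,\delta(g).
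\]
Now take for $g$ a nonconstant eigenfunction with eigenvalue $\lambda_2(Q)$. Then $\delta(g)>0$ and $\delta(Qg)=|\lambda_2(Q)|\,\delta(g)$, so $\lambda_2(Q)\le1-(1-\kappa)/n$.
\end{proof}

\begin{prop}\label{prop:fast}
We have $\gap(\Pbar)\ge(1-\kappa)/(2d)$.
\end{prop}

\begin{proof}
The only moves of $Q$ are $z\to z^{(i)}$. With $r=\nu(z^{(i)})/\nu(z)$, identity \eqref{eq:lump} gives
\[
 \Pbar(z,z^{(i)})\ge P_\beta\bigl((+1,z),(+1,z^{(i)})\bigr)
 =\frac{\min\{1,r\}}{2d}\ge\frac1{2d}\cdot\frac r{1+r}=\frac n{2d}\,Q(z,z^{(i)}).
\]
Therefore $\gap(\Pbar)\ge\frac n{2d}\gap(Q)$ by \eqref{eq:variational}, and Lemma~\ref{lem:Q} applies.
\end{proof}

\subsection{The averaged spectral gaps, by parity}

\begin{lemma}\label{lem:parity}
The kernels $GP_\beta G$ and $\frac12(P_\beta+G)$ are $\pi_\beta$-reversible with spectrum in $[0,1]$. Their gaps are $\gap(\Pbar)$ and $\frac12\gap(\Pbar)$, respectively.
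\end{lemma}

\begin{proof}
The even functions ($f(-x)=f(x)$) and the odd functions ($f(-x)=-f(x)$) form orthogonal complements in $\ell^2(\pi_\beta)$. Since $P_\beta(-x,-y)=P_\beta(x,y)$, the operator $P_\beta$ preserves both, so it has an orthonormal eigenbasis of even and odd functions. On a basis function with eigenvalue $\lambda\in[0,1]$, the kernels act by the following scalars:
\[
 \begin{array}{c|cccc}
  &P_\beta&G&GP_\beta G&\frac12(P_\beta+G)\\[2pt]\hline
  \text{even}&\lambda&1&\lambda&(1+\lambda)/2\\
  \text{odd}&\lambda&0&0&\lambda/2
 \end{array}
\]
Both averaged kernels are thus self-adjoint with spectrum in $[0,1]$. In each of the last two columns, every even entry is at least every odd entry, so the two largest eigenvalues come from the even row. Finally, an even function is a function of the label $z$, and by \eqref{eq:lump} the operator $P_\beta$ acts on it as $\Pbar$. The values of $\lambda$ in the even row are therefore the eigenvalues of $\Pbar$, and the second eigenvalues of the averaged kernels are $\lambda_2(\Pbar)$ and $(1+\lambda_2(\Pbar))/2$.
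\end{proof}

\subsection{Mixing times}

The passage from gaps to mixing times is textbook material \cite[Section 12.2]{LPW}. Let $T$ be reversible with respect to $\mu>0$, with spectrum in $[0,1]$ and gap $\gamma>0$, and let $\mu_{\min}=\min_x\mu(x)$. Then
\[
 (1-\gamma)^t\le2\max_x\|T^t(x,\cdot)-\mu\|_{\tv}\le\mu_{\min}^{-1/2}(1-\gamma)^t .
\]
For the left inequality, take a mean-zero $\lambda_2$-eigenfunction $f$ and evaluate $T^tf$ where $|f|$ is largest. For the right one, apply $T^t$ to the mean-zero function $\mathbf 1_{\{x\}}/\mu(x)-1$ and bound the $\ell^1(\mu)$ norm of the result by its $\ell^2(\mu)$ norm. Using $1-\gamma\le e^{-\gamma}$ and, when $\gamma<1$, also $1-\gamma\ge e^{-\gamma/(1-\gamma)}$, we get
\begin{equation}\label{eq:mix}
 \Bigl(\frac1\gamma-1\Bigr)\log\frac1{2\varepsilon}\le\tmix(T,\varepsilon)
 \le\Bigl\lceil\frac1\gamma\Bigl(\log\frac1{2\varepsilon}+\frac12\log\frac1{\mu_{\min}}\Bigr)\Bigr\rceil .
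\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Proposition~\ref{prop:slow} and the left side of \eqref{eq:mix}. Part 2 is Proposition~\ref{prop:fast} together with Lemma~\ref{lem:parity}. For part 3, \eqref{eq:kappa} gives $|H|\le(1+\kappa/2)(d-1)$, whence
\[
 \min_x\pi_\beta(x)\ge2^{-d}e^{-\beta(2+\kappa)(d-1)} .
\]
Insert this and part 2 into the right side of \eqref{eq:mix}, which applies to both averaged kernels by Lemma~\ref{lem:parity}.
\end{proof}

\begingroup
\small
\raggedright
\endgroup
\end{document}
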